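# Quantile correlation screening: a distribution-free exponential inequality and the exact signal boundary up to exponential dimension

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62G20, 62H20, 60E15

**Keywords:** Quantile correlation; Sure screening; Exponential dimensionality; Onofri inequality; Mutual information

## Abstract

We study quantile correlation screening (QC-SIS) with a continuous response and $p$ predictors standardized in a sample of size $n$. For any predictor independent of the response, the screening statistic satisfies $\mathrm E\exp(\lambda n\hat w)\le 1/(1-\lambda)$ for all $n\ge2$ and $0\le\lambda<1$. No condition on the distribution of that predictor is needed, and no bound valid for all $n$ improves this one by more than the factor $e/2$. We then determine the signal strength needed to retain $s$ active predictors in a list of size $d$. It is $W\{n^{-1}\log(p/d)\}$, where $W(c)$ is the largest utility compatible with mutual information $c$. No method succeeds uniformly below this boundary. QC-SIS succeeds above it if the inactive predictors are independent of the response, the active ones have bounded standardized moments of some order $q>2$, $s=o(n^{q/2-1})$, and $\log(p/d)\gg\log(s\log n)$. This includes $p=e^{cn}$. Inactive predictors that depend on the response are covered under the same moment bound and a separation condition.

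## 1. Introduction

Marginal screening, introduced by Fan and Lv [8], reduces a very large set of predictors to a short list that should contain all the active ones. Ma and Zhang [17] proposed QC-SIS, which ranks predictors by their squared quantile correlation with the response, averaged over quantile levels, and they proved a sure screening property. This paper asks how weak the signals, how large the dimension and how heavy the tails can be for that procedure.

Three lines of earlier work are closest.

(i) *Screening under tail conditions.* QC-SIS is a weighted form of the SIRS method of Zhu et al. [26], whose ranking theorem uses exponential moments, a fixed gap between active and inactive utilities, and $\log p=o(n)$. The theory of distance correlation screening [15] also assumes exponential-type tails.

(ii) *Screening under weak or no moment conditions.* Rank correlation screening [14] is an early example. Liu et al. [16] treat squared projection correlations of order $n^{-\kappa}$ when $\log p=o(n^{1-2\kappa})$. The bounds of Xia and Li [25] reach the order $(\log p)/n$ for a squared copula correlation at fixed quantile levels, under density conditions and with unspecified constants. Cheng et al. [4] obtain asymptotic false discovery control by permutation.

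(iii) *Exact boundaries.* These are known for variable selection in linear and additive-noise models; see Ji and Jin [12] and Gao and Stoev [9].

We prove three things about QC-SIS.

First, the statistic of a predictor independent of the response has a moment generating function bounded by that of a standard exponential variable. This holds at every sample size and for every predictor distribution. It gives an explicit threshold with finite-sample control of false selections. Related tools include self-normalized large deviations [22], bounds for empirically standardized sums [24] and inequalities for double-indexed permutation statistics [27]. We know of no earlier bound with the sharp exponent for the present quadratic statistic that is uniform over sample sizes and predictor values.

Second, for predictors that depend on the response, a moment of any order $q>2$ replaces exponential moments, provided there are $o(n^{q/2-1})$ active predictors.

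Third, when the active set is small and the other predictors are independent of the response, QC-SIS attains the exact minimax boundary for its utility. The boundary is asymptotic to $n^{-1}\log(p/d)$ when this ratio tends to zero. It is a nonlinear function of the ratio when $\log p$ is proportional to $n$, a range outside the consistency statements quoted in (i) and (ii).

Section 2 gives the procedure and the theorems, Section 3 gives examples, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. Method

### 2.1. Preliminaries

Throughout, $Y$ has a continuous distribution function $F_Y$, so that $U=F_Y(Y)$ is uniform on $(0,1)$. For $Z$ with finite positive variance, the quantile correlation [13] and the utility of [17] are
$$
\mathrm{qcor}_\tau(Y,Z)=\frac{\mathrm{cov}\{I(U>\tau),Z\}}{\sqrt{\tau(1-\tau)\mathrm{var}(Z)}},\qquad 
w(Z,U)=\int_0^1\mathrm{qcor}^2_\tau(Y,Z)\,d\tau .
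$$
By (A.2) below, $0\le w\le1/2$, and $w=0$ exactly when $\mathrm E(Z\mid Y)$ is constant. This last property is weaker than independence.

Write MI for mutual information, with natural logarithms. For $c\ge0$, define
$$
W(c)=\sup\{w(Z,U):\ U\text{ uniform},\ 0<\mathrm{var}(Z)<\infty,\ \mathrm{MI}(Z;U)\le c\}.
$$
This is an analogue of Shannon's distortion-rate function.

**Proposition 1.** *The function $W$ is nondecreasing, $W(c)/c$ is nonincreasing, and*
$$
\frac{1-e^{-2c}}2\le W(c)\le\min\Big\{c,\ \frac12-\frac{2}{\pi e}e^{-2c}\Big\}.
$$
*In particular, $W$ is continuous, $W(c)\sim c$ as $c\to0$, and $W(\infty):=\lim_{c\to\infty}W(c)=1/2$.*

### 2.2. The screening procedure

We observe $n\ge2$ independent copies $(Y_i,X_{i1},\dots,X_{ip})$ of $(Y,X_1,\dots,X_p)$, whose law may depend on $n$. Let $\mathcal A$ index the active predictors, those on which the conditional law of $Y$ depends. Let $\mathcal I$ be its complement and $s=|\mathcal A|\ge1$. Put $w_k=w(X_k,U)$ whenever this is defined.

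Let $\bar X_k$ and $\hat\sigma_k^2$ be the sample mean and variance, with divisor $n$. Set $x_{ik}=(X_{ik}-\bar X_k)/\hat\sigma_k$, or $x_{ik}=0$ if $\hat\sigma_k=0$. With $R_i$ the rank of $Y_i$, define
$$
S_{jk}=\sum_{i=1}^n x_{ik}I(R_i\le j),\qquad 
\hat w_k=\frac1n\sum_{j=1}^{n-1}\frac{S_{jk}^2}{j(n-j)}. \tag{1}
$$
The $j$th summand is the squared sample correlation of $X_{ik}$ with $I(R_i\le j)$, so it is at most one. QC-SIS keeps the set $\widehat{\mathcal A}_d$ of the $d$ indices with largest $\hat w_k$, where $s\le d<p$.

Formula (1) uses the quantile levels $j/n$, whereas the statistic $\tilde w_k$ in Eq. (2) of [17] uses $j/(n+1)$. Computed from the same standardized sample, they satisfy
$$
0\le \hat w_k-\Big(\frac n{n+1}\Big)^2\tilde w_k\le\frac5n. \tag{2}
$$
Consequently Theorem 1(i)–(ii), Corollary 1 and Theorems 2–3 below also hold for $\{n/(n+1)\}^2\tilde w_k$, which gives the original ranking of [17].

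### 2.3. Theoretical properties

The first theorem is nonasymptotic. The entries of the column may be dependent, differently distributed or deterministic.

**Theorem 1.** *Suppose that the column $(X_{1k},\dots,X_{nk})$ is independent of $(Y_1,\dots,Y_n)$.*

(i) *For all $n\ge2$, $0\le\lambda<1$ and $t\ge1$,*
$$
\mathrm E\exp(\lambda n\hat w_k)\le\frac1{1-\lambda},\qquad P(n\hat w_k\ge t)\le te^{1-t}.
$$

(ii) *For all $n\ge2$, $c>0$ and integers $\nu\ge1$,*
$$
P\{\hat w_k>W(c)+n^{-1}+2\nu^{-2}\}\le(3\nu)^\nu e^{-nc}.
$$

(iii) *For the column $(1,0,\dots,0)$ and fixed $0\le\lambda<1$, $t\ge1$,*
$$
\liminf_{n\to\infty}\mathrm E\exp(\lambda n\hat w_k)\ge\frac{2/e}{1-\lambda},\qquad 
\liminf_{n\to\infty}P(n\hat w_k>t)\ge\frac2e\,e^{-t}.
$$

Thus neither the location nor the order of the pole in (i) can be improved. A union bound gives the following consequence, under arbitrary dependence among the predictors.

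**Corollary 1.** *Let $0<\alpha<1$ and let $t_\alpha>1$ solve $pte^{1-t}=\alpha$. With probability at least $1-\alpha$, the set $\{k:n\hat w_k\ge t_\alpha\}$ contains no predictor that is independent of $Y$.*

We turn to predictors that may depend on $Y$. Fix $q>2$ and $M<\infty$. We say that $X_k$ satisfies the *moment bound* if
$$
0<\mathrm{var}(X_k)<\infty,\qquad \mathrm E|X_k-\mathrm EX_k|^q\le M\,\mathrm{var}(X_k)^{q/2}.
$$
Write $r(m)=\{n^{-1}\log(m\log n)\}^{1/2}$.

**Theorem 2.** *Let $\mathcal B=\mathcal B_n$ be a nonempty set of predictors satisfying the moment bound, and let $0<\varepsilon<1$. There is $C=C(q,M,\varepsilon)$ such that the following hold with probability tending to one.*

(i) *For all $k\in\mathcal B$, $\sqrt{\hat w_k}\le(1+\varepsilon)\sqrt{w_k}+Cr(|\mathcal B|)$.*

(ii) *If $|\mathcal B|=o(n^{q/2-1})$, then for all $k\in\mathcal B$, $\sqrt{\hat w_k}\ge(1-\varepsilon)\sqrt{w_k}-Cr(|\mathcal B|)$.*

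*If $q\ge4$, then (i) also holds with $\varepsilon=0$, and so does (ii) when $|\mathcal B|=O(n^{q/4-1})$.*

Split $\mathcal I$ into disjoint sets $\mathcal N$ and $\mathcal D$ such that each $X_k$ with $k\in\mathcal N$ is independent of $Y$. Nothing else is assumed about $\mathcal N$. Put
$$
L=\log(p/d),\qquad \omega=\min_{k\in\mathcal A}w_k .
$$
For fixed $\varepsilon>0$, consider the following conditions.

**(C1)** The predictors in $\mathcal A\cup\mathcal D$ satisfy the moment bound, and $s=o(n^{q/2-1})$.

**(C2)** If $\mathcal N\neq\emptyset$, one of the following holds:

- (a) $L/\log(s\log n)\to\infty$ and $\omega\ge(1+\varepsilon)W(L/n)$;
- (b) $\sqrt\omega\ge C_0r(p)$.

**(C3)** If $\mathcal D\ne\emptyset$, then $\sqrt\omega\ge(1+\varepsilon)\max_{k\in\mathcal D}\sqrt{w_k}+C_0\,r(s+|\mathcal D|)$.

**Theorem 3 (Sure screening and ranking consistency).** *There is $C_0=C_0(q,M,\varepsilon)$ such that (C1)–(C3) imply*
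$$
P(\mathcal A\subseteq\widehat{\mathcal A}_d)\to1 .
$$
*If the conditions hold with $d=s$, then $P(\min_{k\in\mathcal A}\hat w_k>\max_{k\in\mathcal I}\hat w_k)\to1$.*

No method can lower the boundary in (C2)(a).

**Theorem 4 (Converse).** *Let $0<\varepsilon<1$, $L\to\infty$ and $L/n\to c\in[0,\infty]$. For all large $n$ there are laws $P_1,\dots,P_p$ with the following properties. Under $P_j$, the predictors are standardized and bounded by a constant depending only on $(c,\varepsilon)$, the active set is $\{j\}$, all other predictors are independent of $Y$, and*
$$
w_j\ge(1-\varepsilon)W(L/n).
$$
*Every rule $\widehat{\mathcal S}$, possibly randomized, that selects at most $d$ predictors satisfies*
$$
\frac1p\sum_{j=1}^pP_j(j\in\widehat{\mathcal S})\to0 .
$$

**Remark 1.** Take $\mathcal D=\mathcal I$. A fixed positive gap $\omega-\max_{\mathcal I}w_k$ and $\log p=o(n)$ imply (C3) for small $\varepsilon$. Theorem 3 therefore gives ranking consistency in the classical fixed-gap regime with only $q>2$ moments. Its restriction on $s$ allows every polynomial size when exponential moments are uniformly bounded.

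**Remark 2.** Take $\mathcal N=\mathcal I$ and assume (C1). If $\omega\ge n^{-\kappa}$ with $0<\kappa<1$, then (C2)(b) holds whenever $\log p=o(n^{1-\kappa})$. The usual guarantee for a squared utility, as in [16], requires $\kappa<1/2$ and $\log p=o(n^{1-2\kappa})$.

## 3. Examples

These examples are consequences of the theorems and involve no simulation.

**Example 1 (An explicit threshold).** Let $p=2000$ and retain $X_k$ when $n\hat w_k\ge14.3$. The probability of retaining any predictor independent of $Y$ is at most $2000\cdot14.3\,e^{-13.3}<0.05$. This holds for every $n$, whether the predictors are Gaussian, Cauchy or indicators of rare events.

**Example 2 (A transformation model).** Let $Y$ be a strictly increasing function of an index $T$, where $T$ and a fixed number of active predictors are jointly Gaussian. Let the other predictors be independent of $Y$ and otherwise arbitrary. Put $\varrho_k=\mathrm{corr}(X_k,T)$, and assume $\log\log n\ll L\ll n$.

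The first term of (A.2) gives $w_k\ge3\varrho_k^2/(2\pi)$. Hence QC-SIS screens surely when
$$
\min_{k\in\mathcal A}\varrho_k^2\ge(1+\varepsilon)\,\frac\pi3\cdot\frac{2L}n .
$$
For a Gaussian pair with correlation $\varrho$, the log-likelihood ratio against independence has mean $-\frac12\log(1-\varrho^2)$ and variance $\varrho^2$. The argument for Theorem 4 then shows that no rule succeeds uniformly at $\varrho^2=(1-\varepsilon)2L/n$. QC-SIS thus loses at most the factor $\pi/3<1.05$ against the best rule for this model.

**Example 3 (Exponential dimension).** Let $s=d$ be fixed, $\mathcal N=\mathcal I$ and $\omega\ge0.4$, and assume (C1). Proposition 1 gives $W(0.42)<0.4<W(0.81)$. So QC-SIS recovers $\mathcal A$ with probability tending to one among $p=\lfloor e^{0.42n}\rfloor$ predictors. No method does so uniformly among $\lfloor e^{0.81n}\rfloor$ predictors once $M$ is large enough.

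## 4. Discussion

Theorem 1(i) rests on standardization in the sample and on the weight $1/\{\tau(1-\tau)\}$, which links quantile correlation to a sharp Onofri inequality. The same proof gives $\mathrm Ee^{\lambda A_n^2}\le1/(1-\lambda)$ for the null Anderson–Darling statistic at every $n$: take $a_i=n^{-1/2}$ in Lemma 2.

Some limitations remain. The upper and lower tail bounds in Theorem 1 differ by a factor of order $t$, which we have not removed. The exact constant is proved under (C2)(a), and the constant $C_0$ is not sharp. Optimality refers to signal strength measured by $w_k$. Other utilities, such as that of [16], detect dependence that $w_k$ misses and need no moments of the active predictors. Finally, the text of [17] available to us ends before its theorem statements, so Remark 1 compares with the closely related framework of [26].

## Appendix

Let $\mathbb H=L^2((0,1),d\tau/\{\tau(1-\tau)\})$, with norm $\|\cdot\|$. For $0<u<1$, let $\phi(u)\in\mathbb H$ be the function $\tau\mapsto I(u\le\tau)-\tau$. Integration gives
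$$
\|\phi(u)\|^2=-1-\log\{u(1-u)\}. \tag{A.1}
$$
Let $\ell_m$ be the orthonormal Legendre polynomials on $(0,1)$, with $\ell_1(u)=\sqrt3(2u-1)$. As in [1], the functions
$$
e_m(\tau)=-\tau(1-\tau)\ell_m'(\tau)/\sqrt{m(m+1)},\qquad m\ge1,
$$
form an orthonormal basis of $\mathbb H$. Integration by parts gives $\langle\phi(u),e_m\rangle=\ell_m(u)/\sqrt{m(m+1)}$. Hence, if $Z$ has mean zero and variance one and $\rho_m=\mathrm EZ\ell_m(U)$, then
$$
\mathrm EZ\phi(U)=\sum_{m\ge1}\frac{\rho_me_m}{\sqrt{m(m+1)}},\qquad 
w(Z,U)=\|\mathrm EZ\phi(U)\|^2=\sum_{m\ge1}\frac{\rho_m^2}{m(m+1)},\qquad \sum_{m\ge1}\rho_m^2\le1. \tag{A.2}
$$
We drop the index $k$ where possible. Put $U_i=F_Y(Y_i)$, let $G_n$ be their empirical distribution function, and define
$$
V=\frac1n\sum_{i=1}^nx_i\phi(U_i).
$$
Since $\sum_ix_i=0$, we have $V(\tau)=S_{nG_n(\tau)}/n$, with $S_0=S_n=0$.

### A.1. Three lemmas

Lemma 1 is known in another form. It is the rotationally symmetric case of the sharp Onofri inequality on the sphere with two equal antipodal singularities; see Dolbeault et al. [6], Mancini [18] and, for $\lambda=0$, Onofri [20]. We give a direct proof by entropy duality, a device used for Onofri's inequality in [3]. The observation behind Theorem 1 is that this inequality can be iterated without loss.

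**Lemma 1.** *For $h\in\mathbb H$, $0\le\lambda<1$ and uniform $U$,*
$$
\mathrm E\exp\{\langle h,\phi(U)\rangle+\lambda\|\phi(U)\|^2\}\le\frac1{1-\lambda}\exp\Big\{\frac{\|h\|^2}{4(1-\lambda)}\Big\}.
$$

*Proof.* Put $\beta=1-\lambda$ and call the left side $J$. Let $f=J^{-1}\exp\{\langle h,\phi\rangle+\lambda\|\phi\|^2\}$, a density on $(0,1)$, and let $F$ be its distribution function. For every $\eta>0$ we have $|\langle h,\phi\rangle|\le\eta\|\phi\|^2+\|h\|^2/(4\eta)$. By (A.1), $J$ and all integrals below are therefore finite. Define
$$
D(\tau)=F(\tau)-\tau,\qquad B=\int_0^1\frac{F(\tau)\{1-F(\tau)\}}{\tau(1-\tau)}\,d\tau .
$$
Then $\int\phi f=D$ and $\int\|\phi\|^2f=\|D\|^2+B$.

Let $g(u)=\beta F(u)\{1-F(u)\}/\{u(1-u)\}$, so that $\int g=\beta B$. Since $\int f\log\{F(1-F)\}=-2$, (A.1) yields
$$
\int f\log g=\log\beta-1+\|D\|^2+B .
$$
Using $\log(g/f)\le g/f-1$, we obtain
$$
\int f\log f\ge\int f\log g+1-\beta B=\log\beta+\|D\|^2+\lambda B .
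$$
Therefore
$$
\log J=\langle h,D\rangle+\lambda(\|D\|^2+B)-\int f\log f
\le\langle h,D\rangle-\beta\|D\|^2-\log\beta\le\frac{\|h\|^2}{4\beta}-\log\beta .\qquad\square
$$

**Lemma 2.** *If $U_1,\dots,U_n$ are independent and uniform, $a_1,\dots,a_n$ are real, $\lambda\ge0$ and $\lambda\sum_ia_i^2<1$, then*
$$
\mathrm E\exp\Big\{\lambda\Big\|\sum_{i=1}^na_i\phi(U_i)\Big\|^2\Big\}\le\frac1{1-\lambda\sum_{i=1}^na_i^2}.
$$

*Proof.* Use induction on $n$, the case $n=0$ being trivial. Put $T=\sum_{i<n}a_i\phi(U_i)$ and $\lambda'=\lambda/(1-\lambda a_n^2)$. Lemma 1, with $h=2\lambda a_nT$ and parameter $\lambda a_n^2$, gives
$$
\mathrm E\big[e^{\lambda\|T+a_n\phi(U_n)\|^2}\mid T\big]
\le\frac1{1-\lambda a_n^2}\exp\Big\{\lambda\|T\|^2+\frac{\lambda^2a_n^2\|T\|^2}{1-\lambda a_n^2}\Big\}
=\frac{e^{\lambda'\|T\|^2}}{1-\lambda a_n^2}.
$$
Moreover,
$$
(1-\lambda a_n^2)\Big(1-\lambda'\sum_{i<n}a_i^2\Big)=1-\lambda\sum_{i\le n}a_i^2>0 .
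$$
The induction hypothesis at $\lambda'$ finishes the proof. $\square$

**Lemma 3.** *Let $x$ be deterministic, with $\sum x_i=0$ and $\sum x_i^2=n$. Put $R=(R_1,\dots,R_n)$ and $\bar V=\mathrm E(V\mid R)$. Then*
$$
\hat w=\mathrm E(\|V\|^2\mid R),\qquad \hat w-\|\bar V\|^2\le1/n .
$$

*Proof.* The ranks are independent of $G_n$. Given $R$, the $S_j$ are fixed and $B_\tau=nG_n(\tau)$ is binomial $(n,\tau)$. The first claim follows from
$$
\int_0^1\binom nj\tau^{j-1}(1-\tau)^{n-j-1}d\tau=\frac n{j(n-j)},\qquad 1\le j<n.
$$
The Efron–Stein inequality, applied to the $n$ Bernoulli summands of $B_\tau$, gives
$$
\mathrm{var}(S_{B_\tau}\mid R)\le n\tau(1-\tau)\sum_{j=0}^{n-1}\binom{n-1}j\tau^j(1-\tau)^{n-1-j}(S_{j+1}-S_j)^2 .
$$
Each binomial weight integrates to $1/n$ over $\tau$, and $\sum_j(S_{j+1}-S_j)^2=n$. Hence
$$
\hat w-\|\bar V\|^2=\frac1{n^2}\int_0^1\frac{\mathrm{var}(S_{B_\tau}\mid R)}{\tau(1-\tau)}\,d\tau\le\frac1n .\qquad\square
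$$

### A.2. Proof of Theorem 1

Condition on the column. If it is constant, then $\hat w=0$. Otherwise Lemma 3 applies.

(i) Jensen's inequality and Lemma 2 with $a_i=x_i/\sqrt n$ give
$$
\mathrm Ee^{\lambda n\hat w}\le\mathrm Ee^{\lambda n\|V\|^2}\le(1-\lambda)^{-1}.
$$
Markov's inequality with $\lambda=1-1/t$ gives the tail bound.

(ii) We adapt the conditioning argument of Csiszár [5]. Let $A$ be an event of positive probability determined by $R$. Let $Q$ be the law of $(U_1,\dots,U_n)$ given $A$, with marginals $Q_i$. Let $J$ be an independent uniform index in $\{1,\dots,n\}$.

Because $G_n$ is independent of $A$, the variable $U_J$ is uniform under $Q$. Also, $x_J$ has mean zero and variance one, and
$$
\mathrm E_Q\,x_J\phi(U_J)=\mathrm E(\bar V\mid A). \tag{A.3}
$$
Write KL for relative entropy. By data processing and superadditivity of KL with respect to a product measure,
$$
\mathrm{MI}(x_J;U_J)\le\mathrm{MI}(J;U_J)=\frac1n\sum_i\mathrm{KL}(Q_i\,\|\,\mathrm{Unif})
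\le\frac1n\mathrm{KL}(Q\,\|\,\mathrm{Unif}^{\otimes n})=\frac1n\log\frac1{P(A)}.
$$
Consequently,
$$
P(A)\ge e^{-nc}\quad\Longrightarrow\quad\|\mathrm E(\bar V\mid A)\|^2\le W(c). \tag{A.4}
$$

Applying (A.3) to events that fix $R$ shows that every value of $\bar V$ has an expansion as in (A.2). Its first $\nu$ coordinates lie in the unit ball of $\mathbb R^\nu$, which is covered by at most $(1+2\nu)^\nu\le(3\nu)^\nu$ balls of radius $1/\nu$. The remaining coordinates have norm at most $1/\nu$. So the values of $\bar V$ are covered by at most $(3\nu)^\nu$ balls of squared radius $2/\nu^2$.

Fix one ball. Let $A$ be the event that $\bar V$ lies in it and $\hat w>W(c)+n^{-1}+2\nu^{-2}$. If $P(A)>0$, the variance of $\bar V$ given $A$ is at most $2/\nu^2$, so Lemma 3 gives
$$
\|\mathrm E(\bar V\mid A)\|^2\ge\mathrm E(\|\bar V\|^2\mid A)-2\nu^{-2}>W(c).
$$
By (A.4), $P(A)<e^{-nc}$. Summing over the balls proves (ii).

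(iii) For this column, $S_j=n\{I(R_1\le j)-j/n\}/\sqrt{n-1}$. Represent $R_1$ as $\lceil nU\rceil$ with $U$ uniform. Convergence of Riemann sums gives $n\hat w\to\|\phi(U)\|^2$ almost surely. With $\beta=1-\lambda$, (A.1) and symmetry give
$$
\mathrm Ee^{\lambda\|\phi(U)\|^2}=2e^{-\lambda}\int_0^1u^{\beta-1}(1-u)^\beta du\ge\frac{2e^{-\lambda-\beta}}\beta=\frac2{e\beta}.
$$
Here we used Jensen's inequality for the density $\beta u^{\beta-1}$. That law is stochastically smaller than the uniform, so the mean of $\log(1-u)$ under it is at least $-1$.

Also, $\|\phi(U)\|^2>t$ whenever $\min(U,1-U)<e^{-1-t}$, an event of probability $2e^{-1-t}$. Fatou's lemma gives both claims. $\square$

### A.3. Proofs of Proposition 1 and Eq. (2)

Monotonicity of $W$ is clear. Let $Z$ be standardized, with $\mathrm{MI}(Z;U)\le c$. If $B$ is an independent Bernoulli variable with mean $\theta\in(0,1]$, then $w(BZ,U)=\theta w(Z,U)$ and $\mathrm{MI}(BZ;U)\le\theta c$. Thus $W(\theta c)\ge\theta W(c)$, so $W(c)/c$ is nonincreasing.

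Put $v=\mathrm EZ\phi(U)$. The variational inequality for relative entropy and Lemma 1 with $\lambda=0$ give
$$
\mathrm E\{\langle2zv,\phi(U)\rangle\mid Z=z\}\le\mathrm{KL}(P_{U\mid Z=z}\,\|\,\mathrm{Unif})+z^2\|v\|^2 .
$$
Averaging over $z$ gives $2\|v\|^2\le c+\|v\|^2$. Hence $W(c)\le c$.

The best linear predictor of $U$ from $Z$ has mean squared error $(1-\rho_1^2)/12$. The Gaussian maximum entropy bound therefore gives
$$
c\ge-\tfrac12\log\{2\pi e(1-\rho_1^2)/12\}.
$$
By (A.2), $w(Z,U)\le1/2-(1-\rho_1^2)/3$. Together these give the second upper bound.

For the lower bound, take $Z=\rho\ell_1(U)+\sqrt{1-\rho^2}\,G$, where $G$ is an independent standard normal variable and $\rho^2=1-e^{-2c}$. Then $w(Z,U)=\rho^2/2$, and the maximum entropy bound gives $\mathrm{MI}(Z;U)\le c$. This proves Proposition 1.

For (2), the sample quantile at level $j/(n+1)$ is the $j$th order statistic. Hence
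$$
\Big(\frac n{n+1}\Big)^2\tilde w=\frac1n\sum_{j=1}^{n-1}\frac{S_j^2}{(j+1)(n-j)}.
$$
The difference in (2) is thus nonnegative and at most
$$
\frac1n\sum_j\frac{S_j^2}{j^2(n-j)}=\frac1{n^2}\sum_j\Big\{\frac{S_j^2}{j^2}+\frac{S_j^2}{j(n-j)}\Big\}\le\frac{4n+n}{n^2},
$$
by Hardy's inequality $\sum_j(S_j/j)^2\le4\sum_ix_i^2$. $\square$

### A.4. Proof of Theorem 2

We use three classical results.

- **(F1)** [7, 11] Let $\Delta_n=\sup_{0<\tau<1}|G_n(\tau)-\tau|/\sqrt{\tau(1-\tau)}$. Then $\Delta_n\sqrt{n/(2\log\log n)}\to1$ in probability.
- **(F2)** [21] Let $\zeta_i$ be i.i.d. and centered in a separable Hilbert space, with $\mathrm E\|\zeta_1\|^m\le m!\,b^2a^{m-2}/2$ for all $m\ge2$. Then $\|n^{-1}\sum_i\zeta_i\|\le b\sqrt{2t/n}+2at/n$ with probability at least $1-2e^{-t}$.
- **(F3)** [2, 19] Let $\zeta_i$ be i.i.d., real and centered, with $\mathrm E|\zeta_1|^a\le M'$ for some $a>1$. Then $P(\sum_i\zeta_i>y)\le Cny^{-a}+\exp\{-y^2/(Cn)\}$ for $y>0$, where $C=C(a,M')$. The second term is unnecessary when $a\le2$.

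**Lemma 4.** *For every sample and every column, $\big|\sqrt{\hat w}-\|V\|\big|\le3\Delta_n+9/\sqrt n$.*

*Proof.* Let $\Psi$ be the piecewise linear function on $[0,1]$ with $\Psi(j/n)=S_j/n$. Then $\int(\Psi')^2\le1$ and $V=\Psi\circ G_n$.

Suppose $G:(0,1)\to[0,1]$ satisfies $|G(\tau)-\tau|\le\Delta\sqrt{\tau(1-\tau)}$. The difference $|\Psi(G(\tau))-\Psi(\tau)|$ is at most $|G(\tau)-\tau|$ times the larger of the two one-sided maximal functions of $\Psi'$ at $\tau$. Each maximal function has $L^2$ norm at most $2$ [10]. Hence
$$
\|\Psi\circ G-\Psi\|\le2\sqrt2\,\Delta\le3\Delta. \tag{A.5}
$$

Let $H_m$ be the harmonic numbers, with $H_0=0$. Define $u_1<\dots<u_n$ by
$$
\log\{u_j/(1-u_j)\}=H_{j-1}-H_{n-j},
$$
and let $G^\circ$ be their empirical distribution function. Since $\int_{u_j}^{u_{j+1}}d\tau/\{\tau(1-\tau)\}=n/\{j(n-j)\}$, we have $\|\Psi\circ G^\circ\|^2=\hat w$.

The bounds $\log m\le H_m-\gamma\le\log(m+1)$, with $\gamma$ Euler's constant, give $(j-1)/n\le u_j\le j/n$. Thus $|G^\circ(\tau)-\tau|\le1/n$. Also $u_1=1-u_n\ge1/(en)$. The ratio $|G^\circ(\tau)-\tau|/\sqrt{\tau(1-\tau)}$ is therefore at most $\sqrt{2e/n}$ on $[u_1,u_n]$, and at most $\sqrt{2/n}$ outside it. Apply (A.5) to $G_n$ and to $G^\circ$. $\square$

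**Lemma 5.** *Suppose $\mathrm EX=0$, $\mathrm EX^2=1$ and $\mathrm E|X|^q\le M$. Put $v=\mathrm EX\phi(U)$ and let $0<\varepsilon<1$. There are $\delta_0,C>0$, depending only on $(q,M,\varepsilon)$, with the following property. If $t\ge1$ and $\delta=t/n\le\delta_0$, then with probability at least $1-Ce^{-t}$,*
$$
\hat\sigma\ge(1+\varepsilon)^{-1},\qquad\|V-v/\hat\sigma\|\le C\sqrt\delta .
$$
*If $q\ge4$, one may add $\hat\sigma\ge1-C\sqrt\delta$.*

*Proof.* Write $\mathrm E_n$ for sample averages and put $\mu^2=\mathrm E_nX^2$. Let $\Phi=(1,\phi(U))\in\mathbb R\oplus\mathbb H$ and $\xi=\|\Phi\|^2=-\log\{U(1-U)\}>1$. Since $\mathrm Ee^{\xi/2}=\pi$, Hölder's inequality with $\theta=(q-2)/(2q)$ gives
$$
\mathrm EX^2e^{\theta\xi}\le M_1:=M^{2/q}\pi^{1-2/q}.
$$
Put $K=\delta^{-1/2}$, $X'=XI(|X|\le K)$ and $X''=X-X'$. Then, for $m\ge2$,
$$
\mathrm E\|X'\Phi\|^m\le m!\,\theta^{-m}K^{m-2}M_1,\qquad 
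\|\mathrm EX''\Phi\|\le K^{-1}\mathrm EX^2\xi^{1/2}\le C\sqrt\delta .
$$
Centering multiplies the moment bound by at most $2^m$. Since $K\delta=\sqrt\delta$, (F2) gives $\|\mathrm E_nX'\Phi-\mathrm EX\Phi\|\le C\sqrt\delta$ outside an event of probability $2e^{-t}$.

Next, $I(|X|>K)\le\delta X^2$ implies $\mathrm E\exp\{\theta\xi I(|X|>K)\}\le1+M_1\delta$. By Markov's inequality,
$$
\mathrm E_n\,\xi I(|X|>K)\le(M_1+1)\delta/\theta
$$
outside an event of probability $e^{-t}$. The Cauchy–Schwarz inequality then gives $\|\mathrm E_nX''\Phi\|\le C\mu\sqrt\delta$. Altogether,
$$
|\bar X|+\|\mathrm E_nX\phi(U)-v\|\le C(1+\mu)\sqrt\delta. \tag{A.6}
$$
Lemma 2 also gives $\|\mathrm E_n\phi(U)\|^2\le2\delta$ outside an event of probability $2e^{-t}$.

Choose $b=b(q,M,\varepsilon)$ with $\mathrm E\min(X^2,b)\ge1-\varepsilon/4$. Hoeffding's inequality gives $\mu^2\ge1-\varepsilon/4-b\sqrt\delta$ outside an event of probability $e^{-2t}$. For small $\delta_0$ we thus have $\mu^2\ge1-\varepsilon/2$ and $1+\mu\le3\mu$. By (A.6), after decreasing $\delta_0$ if necessary,
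$$
\hat\sigma^2=\mu^2-\bar X^2\ge\mu^2(1-C\delta)\ge\mu^2(1-\varepsilon/2).
$$
Hence $\hat\sigma\ge1-\varepsilon/2\ge(1+\varepsilon)^{-1}$ and $\mu\le\sqrt2\hat\sigma$. The second claim follows from (A.6) and the identity
$$
\hat\sigma V=\mathrm E_nX\phi(U)-\bar X\,\mathrm E_n\phi(U).
$$

If $q\ge4$, Chernoff's method with $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives $P\{\mu^2<1-(2\delta\,\mathrm EX^4)^{1/2}\}\le e^{-t}$. Together with $\hat\sigma^2\ge\mu^2(1-C\delta)$, this proves the last claim. $\square$

*Proof of Theorem 2.* By affine invariance, assume each $X_k$ has mean zero and variance one. Put $t=\log(|\mathcal B|\log n)$. If $t/n>\delta_0$, the claims hold with $C\ge\delta_0^{-1/2}$, because $w_k,\hat w_k\le1$.

Otherwise, apply Lemma 5 to every $k\in\mathcal B$. The total failure probability is at most $C/\log n$. By Lemma 4 and (F1), with probability tending to one,
$$
\max_{k\in\mathcal B}\big|\sqrt{\hat w_k}-\sqrt{w_k}/\hat\sigma_k\big|\le Cr(|\mathcal B|).
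$$
The lower bounds on $\hat\sigma_k$ in Lemma 5 give both versions of (i).

For (ii), use $\hat\sigma_k^2\le\mathrm E_nX_k^2$ and apply (F3) to $X_k^2-1$ with $a=q/2$. Taking $y=\varepsilon n$ gives
$$
P\Big(\max_{k\in\mathcal B}\hat\sigma_k^2>1+\varepsilon\Big)\le C|\mathcal B|(n^{1-q/2}+e^{-n/C})\to0,
$$
which proves (ii). If $q\ge4$ and $|\mathcal B|=O(n^{q/4-1})$, take $y=C'\sqrt{nt}$ with $C'$ large. Then $\max_k\hat\sigma_k^2\le1+C'r(|\mathcal B|)$ except with probability $O(t^{-q/4})+1/\log n\to0$. This gives (ii) with $\varepsilon=0$. $\square$

### A.5. Proof of Theorem 3

Choose $0<\eta<1/4$ with $(1-2\eta)^2(1+\varepsilon)>1+2\eta$. By Theorem 2, with probability tending to one,
$$
\min_{\mathcal A}\sqrt{\hat w_k}\ge(1-\eta)\sqrt\omega-Cr(s), \tag{A.7}
$$
and, if $\mathcal D\neq\emptyset$,
$$
\max_{\mathcal D}\sqrt{\hat w_k}\le(1+\eta)\max_{\mathcal D}\sqrt{w_k}+Cr(|\mathcal D|).
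$$
For $C_0>2C/(1-\eta)$, condition (C3) then places every index of $\mathcal D$ strictly below every index of $\mathcal A$. For both conclusions, it remains to show that with probability tending to one at most $d-s$ indices $k\in\mathcal N$ satisfy $\hat w_k\ge\min_{j\in\mathcal A}\hat w_j$.

Under (C2)(b), Theorem 1(i) with $\lambda=1/2$ gives $\max_{\mathcal N}\hat w_k\le2r(p)^2$ with probability at least $1-2/\log n$. For large $C_0$, (A.7) shows that there are no such indices.

Under (C2)(a), we have $(1+\varepsilon)W(L/n)\le1/2$. By Proposition 1, $L/n$ is bounded and $W(L/n)$ is of order $L/n$. Hence $r(s)^2=o\{W(L/n)\}$, and (A.7) gives
$$
P\Big\{\min_{\mathcal A}\hat w_k>(1+2\eta)W(L/n)\Big\}\to1 .
$$
It suffices to argue along subsequences on which $L/n\to c<\infty$. We claim that
$$
\pi_n:=\max_{k\in\mathcal N}P\{\hat w_k>(1+2\eta)W(L/n)\}=O(e^{-(1+\eta)L}).
$$
If $c=0$, this follows from Theorem 1(i), since $nW(L/n)\sim L\to\infty$. If $c>0$, fix $\nu$ so large that $n^{-1}+2\nu^{-2}\le\eta W(L/n)$ for all large $n$. Proposition 1 gives $W\{(1+\eta)L/n\}\le(1+\eta)W(L/n)$, so the claim follows from Theorem 1(ii) at $(1+\eta)L/n$.

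Since $d-s+1\ge d/s$, Markov's inequality bounds the probability of more than $d-s$ exceedances in $\mathcal N$ by
$$
\frac{p\,\pi_n}{d-s+1}\le se^L\pi_n=O(se^{-\eta L})\to0 .\qquad\square
$$

### A.6. Proof of Theorem 4

We use the change of measure familiar from converses in channel coding [23]. Let $(Z,U)$ be a pair with $Z$ standardized and $U$ uniform, having density $g$ with respect to the product of its marginals. Under $P_0$, let $Y$ be uniform, and let the predictors be independent copies of $Z$, independent of $Y$. Let $P_j$ have log-likelihood ratio
$$
\Lambda_j=\sum_{i=1}^n\log g(X_{ij},Y_i)
$$
with respect to $P_0$. Under $P_j$, the pair $(X_j,Y)$ has the law of $(Z,U)$ and is independent of the other predictors. For $\eta>0$,
$$
P_j(j\in\widehat{\mathcal S})\le P_j\{\Lambda_j>(1-\eta)L\}+e^{(1-\eta)L}P_0(j\in\widehat{\mathcal S}).
$$
Since $\sum_jP_0(j\in\widehat{\mathcal S})\le d$, averaging gives
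$$
\frac1p\sum_jP_j(j\in\widehat{\mathcal S})\le P_1\{\Lambda_1>(1-\eta)L\}+e^{-\eta L}.
$$
By Chebyshev's inequality, it suffices to find a bounded $Z$ and a fixed $\eta>0$ such that, for large $n$,
$$
w(Z,U)\ge(1-\varepsilon)W(L/n),\qquad \mathrm E_1\Lambda_1\le(1-2\eta)L,\qquad\mathrm{var}_1(\Lambda_1)=O(L). \tag{A.8}
$$

*Case $c=0$.* Let $Z$ be uniform on $\{-1,1\}$ and take $g(z,u)=1+\rho z\ell_1(u)$, where $\rho^2=2(1-\varepsilon)L/n\to0$. Then
$$
w(Z,U)=\rho^2/2\ge(1-\varepsilon)W(L/n).
$$
A Taylor expansion gives $\mathrm E\log g=\{1+o(1)\}\rho^2/2$ and $\mathrm E\log^2g=O(\rho^2)$. So (A.8) holds with $\eta=\varepsilon/3$.

*Case $0<c\le\infty$.* By Proposition 1, there are a finite $c'<c$ and a fixed pair $(Z,U)$ with $\mathrm{MI}(Z;U)\le c'$ and $w(Z,U)>(1-\varepsilon)W(c)$. Approximate $Z$ in $L^2$ by a finitely valued function of $Z$, and standardize. This does not increase the mutual information, and by (A.2) a close enough approximation preserves the strict inequality.

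Now $Z$ is bounded, and so is $g(z,u)=P(Z=z\mid U=u)/P(Z=z)$. Hence $g\log^2g$ is bounded and $\mathrm{var}_1(\Lambda_1)=O(n)=O(L)$. Finally, $\mathrm E_1\Lambda_1\le nc'$ and $W(L/n)\to W(c)$. So (A.8) holds for small $\eta$. $\square$
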